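# Actor-Critic beyond the Lazy Regime: Learning Features from One Markovian Trajectory with Last-Iterate Global Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Most finite-time analyses of neural actor-critic (AC) algorithms keep the critic near its initialization, and prove optimality only up to approximation errors that they do not control. We give an AC algorithm with a multi-layer ReLU network that learns its first layer and whose last iterate converges to the optimal value with no such error.

The algorithm runs on one trajectory of an unknown nonlinear system in $\mathbb R^d$ with Gaussian noise and a small fixed time step. The reward is governed by a hidden $k$-dimensional subsystem. The other directions follow unknown nonlinear dynamics that may depend on this subsystem and on the action. With $p$-dimensional actions, the algorithm finds an $\epsilon$-optimal policy from $\tilde{\mathcal O}(d\epsilon^{-2}+\epsilon^{-2-(k+p)/2})$ transitions, in polynomial time and without optimization oracles.

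The linear dependence on $d$ and the second term are both optimal. On the same class, critics with fixed features and statistical-query learners that see only independent transitions need arbitrarily large powers of $d$.

## 1 Introduction

Gaur et al. (2024) asked for a theory of AC that matches practice in five respects: multi-layer networks, Markovian sampling, continuous spaces, the last iterate and global optimality (MMCLG). They obtained a sample complexity of $\tilde{\mathcal O}(\epsilon^{-3})$, and Ganesh et al. (2025) improved the dependence on $\epsilon$.

These results leave out a main reason for using a neural network, namely its ability to learn features. Their critics are *lazy*: they behave like linear models in the features present at initialization. Their bounds therefore contain residual terms, $\sqrt{\epsilon_{approx}}$ for the critic and $\sqrt{\epsilon_{bias}}$ for the actor, which more data do not reduce. Naskar et al. (2026) further showed that the usual actor assumptions, when imposed at every parameter, already place the initial policy within the residual term.

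*Table 1. Global guarantees for neural AC. The assumptions differ between rows.*

| Reference | Critic features | Guarantee |
|---|---|---|
| Gaur et al. (2024) | Lazy | $\tilde{\mathcal O}(\epsilon^{-3})$, last iterate, with residual error |
| Ganesh et al. (2025) | Lazy | $\tilde{\mathcal O}(\epsilon^{-2})$, with residual error |
| Zhang et al. (2021) | Learned | Infinite-width, continuous-time limit |
| Xu et al. (2023) | Learned by exact risk minimization | States on a low-dimensional manifold |
| **This work** | Learned in polynomial time | $\tilde{\mathcal O}(d\epsilon^{-2}+\epsilon^{-2-(k+p)/2})$, last iterate, no residual error |

This leads to the following question.

*Can an efficient neural AC algorithm learn its own features from one trajectory and reach the true optimum, under assumptions on the environment alone?*

We show that it can, for a nonparametric class of control systems. Our contributions are as follows.

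- **Global convergence with feature learning (Theorem 1).** The guarantee meets the MMCLG criteria. It assumes no Fisher non-degeneracy, compatible approximation, Bellman completeness or concentrability. The forms of the last two that we need are derived from the dynamics.
- **Exact recovery of the hidden subsystem (Lemma 1).** A statistic of four consecutive transitions separates the directions that influence the reward from those that are merely influenced by the subsystem. The algorithm never learns the high-dimensional dynamics.
- **Lower bounds (Theorems 2 and 3).** The rate is minimax optimal up to logarithms when $d\le\epsilon^{-(k+p)/2}$, and its dependence on $d$ is always optimal. Fixed features and statistical queries to single transitions both fail on this class. Markov dependence, usually treated as an obstacle, is here the source of a computational advantage.

## 2 Related Works

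**Neural actor-critic.** Wang et al. (2019) and Fu et al. (2020) began the lazy analysis. Zhang et al. (2021) and Yamamoto et al. (2024) allow features to move in mean-field limits. Xu et al. (2023) and Huang et al. (2026) derive rates from neural regression theory. To our knowledge, no earlier AC analysis gives polynomial-time feature learning together with a separation from every fixed feature map.

**Representation learning in RL.** Efficient algorithms exist for given features under linear Bellman completeness (Golowich and Moitra, 2024; Fan, 2026). Results for unknown features usually need optimization oracles (Efroni et al., 2022a; Song et al., 2024). Exceptions include sparse linear MDPs (Golowich et al., 2024) and partially controllable linear systems (Efroni et al., 2022b). The principle of seeking features that predict the reward and their own evolution comes from DeepMDP (Gelada et al., 2019).

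**Independent versus Markovian data.** Gradient methods can learn functions of a few linear projections (Damian et al., 2022). With independent data, however, the statistical-query cost can be an arbitrary power of $d$ (Damian et al., 2024). Queries avoid this barrier (Diakonikolas et al., 2024), as do random walks on the hypercube (Bshouty et al., 2005; Cornacchia et al., 2026).

Our estimator builds on gradient outer products and their iterative refinement (Hristache et al., 2001), and on the product of two gradient estimates used in meta-learning (Kong et al., 2020). The new difficulty is that the process generating the inputs is itself unknown, nonlinear and controlled.

## 3 Problem Formulation

The MDP has state space $\mathbb R^d$, action space $\mathcal A=[0,1]^p$, discount $\gamma\in(0,1)$, and transitions

$$s_{t+1}=s_t+\Delta\, b(s_t,a_t)+\sqrt\Delta\,\xi_t,\qquad \xi_t\overset{iid}{\sim}\mathcal N(0,I_d).$$

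The time step $\Delta\in(0,1]$ is known and the drift $b$ is unknown. Given $(s_t,a_t)$, the reward $R_t\in[0,1]$ is drawn independently of everything else, with unknown mean $r(s_t,a_t)$. The initial law is $\nu=\mathcal N(0,\sigma^2I_d)$ with $\sigma^2=1/(2-\Delta)$, which is stationary when $b(s,a)=-s$.

Write $J(\pi)=\mathbb E^\pi\sum_t\gamma^tR_t$ and $J^*=\sup_\pi J(\pi)$. The functions $Q^\pi,Q^*,V^*$ have their usual meanings. The learner observes one trajectory and cannot reset it. We use $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_q$ for $L^q$ norms.

**Neural network parametrization.** Define the spike function (see Yarotsky, 2018)

$$\psi(x)=\Big(1-\max_i(x_i)_+-\max_i(-x_i)_+\Big)_+,\qquad x\in\mathbb R^k .$$

It is a ReLU network of depth $O(\log 2k)$. For a batch size $n$, put

$$h=1/\lceil n^{1/(k+p+4)}\rceil,\qquad \mathcal A_h=\{0,h,\dots,1\}^p,\qquad \Omega=h\mathbb Z^k\cap[-\log n,\log n]^k .$$

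With $\psi_\omega(x)=\psi((x-\omega)/h)$, our networks are

$$Q_{W,\theta}(s,a)=\sum_{\omega\in\Omega}\theta_{\omega,a}\,\psi_\omega(W^\top s),\qquad W\in\mathbb R^{d\times k},\ a\in\mathcal A_h .$$

The first layer $W$ and the output layer $\theta$ are trained, and the layers between them are fixed. The actor is a softmax over $\mathcal A_h$. It is compared with the optimum over all of $\mathcal A$.

## 4 Actor Critic Algorithm

**Sampling.** To collect a *block*, follow the current actor for $\ell$ steps, draw $a$ uniformly from $\mathcal A_h$, and hold it for four steps. With time re-indexed, the block is $(a,s_0,\dots,s_4,R_0,\dots,R_3)$. A *batch* consists of the next $n$ blocks along the trajectory.

**Output layer.** Given a label $y$ for each block of a batch, $\mathrm{Fit}(W,y)$ returns the network with

$$\theta_{\omega,a'}=\frac{\sum\mathbb 1\{a=a'\}\,\psi_\omega(W^\top s_0)\,y}{\sum\mathbb 1\{a=a'\}\,\psi_\omega(W^\top s_0)},$$

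where the sums run over the batch and $0/0=0$. Each weight thus minimizes a weighted square loss. Vector labels are fitted coordinatewise.

**First layer.** Let $W$ hold the orthonormal neurons built so far in the current iteration, and let $W^-$ be the previous first layer. With $P_W=I-WW^\top$, define for each block

$$Y_t=\Big(R_t,\ \frac{W^\top(s_{t+1}-s_t)}{\Delta}\Big),\qquad X=\frac{P_W(s_1-s_0)}\Delta,\qquad X'=\frac{P_W(s_3-s_2)}\Delta,$$

$$\Psi=\langle Y_1-Y_0,\,Y_3-Y_2\rangle,\qquad y=\Psi\,(W^-)^\top X'. \tag{1}$$

Consider regressing the temporal difference $Y_1-Y_0$ on a new neuron $\langle w,X\rangle$. At zero outgoing weights, the negative gradient in those weights is $\langle w,X\rangle(Y_1-Y_0)$. We choose $w$ to align this gradient with the corresponding gradient on the second half of the block.

**Algorithm 1.** Start from $W_0=I_d$, $Q_0=0$ and the uniform policy $\pi_0$ on $\mathcal A_h$. For $j=1,\dots,K$, collect all batches with $\pi_{j-1}$ and do the following.

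1. *First layer.* Set $W^-=W_{j-1}$ and let $W$ be empty. Repeat $k$ times:
   - If $j=1$, set $\hat\Gamma=0$. Otherwise set $\hat\Gamma=\mathrm{Fit}(W^-,y)$ on a new batch, with $y$ from (1).
   - On another new batch, let $\hat M=\frac1n\sum X\,(y-\hat\Gamma(s_0,a))^\top$.
   - From a uniformly random unit vector $\beta$, repeat $\lceil16\log n\rceil+1$ times the updates $w\leftarrow\hat M\beta/\|\hat M\beta\|$ and $\beta\leftarrow\hat M^\top w/\|\hat M^\top w\|$. Append $w$ to $W$.

   Set $W_j=W$.
2. *Critic.* On a new batch, set $Q_j=\mathrm{Fit}(W_j,\,R_0+\gamma V_{j-1}(s_1))$, where $V_{j-1}(s)=\sum_a\pi_{j-1}(a|s)Q_{j-1}(s,a)$.
3. *Actor.* Set $\pi_j(a|s)\propto\exp(Q_j(s,a)/h^2)$.

Output $\pi_K$.

The updates of $w$ and $\beta$ are the normalized gradients of $w^\top\hat M\beta$, that is, power iteration. If a denominator vanishes, append any unit vector orthogonal to $W$. Step 2 uses a target network, and step 3 is the soft policy improvement step of Haarnoja et al. (2018).

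## 5 Theoretical Analysis: Global Convergence

### 5.1 Assumptions

**Assumption 1 (hidden subsystem).** The drift $b$ is $L$-Lipschitz in $(s,a)$. There is an unknown $U\in\mathbb R^{d\times k}$ with orthonormal columns such that, for $z=U^\top s$,

$$r(s,a)=\bar r(z,a),\qquad U^\top b(s,a)=\bar b(z,a):=-z+f(z,a).$$

The unknown functions $\bar r$ and $f$ are $C^2$. They and their derivatives up to order two are bounded by $L$.

We call the other $d-k$ directions *distractors*. Their drift may depend on the whole state and on the action.

**Assumption 2 (scale).** For every policy, possibly history dependent, every time $t$ and every unit vector $u$, we have $\mathbb E\exp(\langle u,x\rangle^2/L^2)\le2$ for each of

$$x=s_t,\qquad x=b(s_t,a_t),\qquad x=\frac{b(s_{t+1},a_t)-b(s_t,a_t)}{\sqrt\Delta}.$$

These vectors may have norm of order $\sqrt d$. The assumption only prevents a single direction from dominating.

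**Assumption 3 (mixing).** Every stationary policy $\pi$, with state transition kernel $P_\pi$, has a stationary law $\zeta^\pi$ such that

$$d_{TV}\big(P_\pi^\ell(s,\cdot),\zeta^\pi\big)\le d\,(1+\|s\|)\,e^{-\ell/t_{mix}}\qquad\text{for all }s\text{ and all }\ell\ge t_{mix}\ge 1.$$

This adapts the mixing assumption of Gaur et al. (2024) to unbounded states.

As an example, take any $(\bar r,f)$ as in Assumption 1. In some unknown orthonormal basis, let the distractors be independent chains with drift $-x+g(x)$, where $g$ is odd, bounded and Lipschitz. Independence and symmetry give Assumption 2. Coupling the distractors first and the subsystem second gives Assumption 3. The constants do not depend on $d$.

**Definition 1 (margin).** Let $\Pi_E$ denote projection onto a subspace $E$. With $z\sim\mathcal N(0,I_k/2)$ and $a$ uniform on $\mathcal A$, the margin is

$$\min_{E\subsetneq\mathbb R^k}\ \max_{u\perp E,\ \|u\|=1}\ \mathbb E\big[(\partial_u\bar r)^2+\|\Pi_E\,\partial_u\bar b\|^2\big].$$

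A positive margin is no restriction. The minimum is attained by compactness. If it is zero at $E$, then $\bar r$ and $\Pi_E\bar b$ depend on $z$ only through $\Pi_Ez$, so Assumption 1 holds with a smaller $k$. We take $k\ge1$ minimal and known, and let $\kappa>0$ be a lower bound on the margin. The reward itself may depend on just one of the $k$ directions.

Below, $\tilde{\mathcal O}$ hides logarithms and factors depending on $(k,p,L,\kappa,\Delta,\gamma)$. Put

$$\Pi=UU^\top,\qquad \eta(W)=\|(I-\Pi)W\|,\qquad \varepsilon_n=\sqrt{d/n}+n^{-2/(k+p+4)} .$$

We run Algorithm 1 with $n\ge \max(d,2)$, $K=\lceil2\log n/(1-\gamma)\rceil$ and $\ell=\lceil5t_{mix}\log n\rceil$. The key lemma says that the first layer converges to the hidden subspace.

**Lemma 1.** There is $\Delta_0=\Delta_0(k,p,L,\kappa)>0$ such that the following holds under Assumptions 1–3 whenever $\Delta\le\Delta_0$. With probability $1-\tilde{\mathcal O}(n^{-2})$,

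$$\eta(W_j)\le2^{-j}+\tilde{\mathcal O}(\varepsilon_n)\qquad\text{for all }j\le K.$$

### 5.2 Main Result

**Theorem 1.** Suppose Assumptions 1–3 hold and $\Delta\le\Delta_0$. With probability at least $1-1/n$, the last iterate satisfies

$$J^*-J(\pi_K)\le\tilde{\mathcal O}\Big(\sqrt{d/n}+n^{-2/(k+p+4)}\Big).$$

Hence an $\epsilon$-optimal policy is obtained from one trajectory of length

$$\tilde{\mathcal O}\Big(t_{mix}\big(d\,\epsilon^{-2}+\epsilon^{-2-(k+p)/2}\big)\Big),$$

using $\tilde{\mathcal O}(d+|\mathcal A_h|)$ amortized arithmetic operations per transition.

The threshold $\Delta_0$ does not depend on $d$, $\epsilon$ or $\gamma$. In a fixed environment, the error therefore tends to zero.

The hard instances below have $b(s,a)=-s$ and $t_{mix}=O(1/\Delta)$. Learners output stationary policies.

**Theorem 2.** For all $k,p\ge1$ there are $L,\kappa,c>0$ with the following property for every $d\ge k$, $\Delta$ and $\gamma$. For any learner using $N\ge1$ transitions, some MDP satisfying Assumptions 1–3 with margin at least $\kappa$ has

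$$\mathbb E[J^*-J(\hat\pi)]\ge c\,N^{-2/(k+p+4)}.$$

If $N\le cd$, some such MDP has $\mathbb E[J^*-J(\hat\pi)]\ge c$.

A *single-transition query* consists of a stationary policy $\pi$ and a function $\chi(s,a,R,s')\in[-1,1]$. Its answer is the mean of $\chi$ over a stationary transition of $\pi$, up to an adversarial error $\tau$. This is the usual statistical-query model of gradient methods on independent transitions.

**Theorem 3.** For every even $q\ge2$ there are $L,\kappa,c_q>0$ with the following property. For all $d\ge2$, $\Delta$ and $\gamma$, there are MDPs $\mathcal M_u$, indexed by unit vectors $u\in\mathbb R^d$, that satisfy Assumptions 1–3 with $k=p=1$ and margin at least $\kappa$. Let $u$ be uniform and $\lambda=(q/d)^{q/2}$.

1. For every Hilbert-valued feature map $\varphi(s,a)$ with $\|\varphi\|\le1$ that does not depend on $u$,
$$\mathbb E_u\inf_{\pi,\ \|\theta\|\le\varrho}\|\langle\theta,\varphi\rangle-Q^\pi\|_{L^2(\nu\times\mathrm{Unif})}\ge c_q-\varrho\sqrt\lambda .$$
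2. For every learner making $m$ adaptive single-transition queries, there are valid answers for which
$$\mathbb E[J^*-J(\hat\pi)]\ge c_q-\sqrt\lambda-m\lambda/\tau^2 .$$

So a linearized critic of any width or depth needs norm of order $d^{q/4}$, and a single-transition learner needs $m/\tau^2$ of order $d^{q/2}$. For $\Delta\le\Delta_0$, Algorithm 1 solves the same instances to any fixed accuracy with $\tilde{\mathcal O}(d)$ transitions, for every $q$.

## 6 Proof Sketch of Theorem 1

**Recovering the hidden subspace.** Let $H(s,a)$ be the conditional mean of $Y_t$. Each half of a block estimates the Jacobian of $H$. The two halves are close in time, so their product estimates the average of $\nabla H^\top\nabla H$ on the complement of $W$. This matrix is positive semidefinite, so oscillations of $H$ cannot cancel in it.

If $W$ lies in the hidden subspace, so does the range of this matrix. The margin keeps it nonzero until all $k$ directions are found.

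There are two obstacles. First, $Y_1-Y_0$ contains noise of size $\Delta^{-1/2}$, and this noise also drives the distractors. We integrate by parts in $s_1$ while holding $s_0$ and $s_2$ fixed, which replaces it by a term of size $\sqrt\Delta$.

Second, the unknown distractor drift causes a bias of order $\sqrt\Delta$. This bias passes through $\mathbb E[y\mid s_0,a]$, which is nearly a function of $(z_0,a)$ with gradient of order $\sqrt\Delta$. Subtracting its fit on the previous features reduces the bias to order $\sqrt\Delta\,\eta(W^-)$. The first-layer error therefore contracts.

**Upper bounding the last-iterate gap.** Gaussian noise makes every critic target close to a smooth function of the learned features. A change of measure compares the laws of these features under any two policies. The regression errors then propagate through the Bellman contraction, as in Munos and Szepesvári (2008).

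## 7 Conclusions

A neural AC algorithm can learn its features from one trajectory and converge to the true optimum with a sample complexity linear in the ambient dimension.

The result has limits. It needs isotropic Gaussian noise and a sufficiently small time step, and its constants grow at least exponentially with $k$ and $L$. The middle layers are fixed, and the first layer is trained on an auxiliary objective. We do not prove that the factor $\epsilon^{-2}$ multiplying $d$ is necessary. Whether training all layers on the Bellman loss alone achieves the same guarantee remains open.

## References

- Bshouty, Mossel, O'Donnell, Servedio (2005). Learning DNF from random walks.
- Cornacchia, Mikulincer, Mossel (2026). The benefits of temporal correlations: SGD learns k-juntas from random walks efficiently.
- Damian, Lee, Soltanolkotabi (2022). Neural networks can learn representations with gradient descent.
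- Damian, Pillaud-Vivien, Lee, Bruna (2024). Computational-statistical gaps in Gaussian single-index models.
- Diakonikolas, Kane, Kontonis, Tzamos, Zarifis (2024). Agnostically learning multi-index models with queries.
- Diakonikolas, Kane, Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures.
- Efroni, Misra, Krishnamurthy, Agarwal, Langford (2022a). Provably filtering exogenous distractors using multistep inverse dynamics.
- Efroni, Kakade, Krishnamurthy, Zhang (2022b). Sparsity in partially controllable linear systems.
- Fan (2026). Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768.
- Fu, Yang, Wang (2020). Single-timescale actor-critic provably finds globally optimal policy. arXiv:2008.00483.
- Ganesh, Chen, Mondal, Aggarwal (2025). Order-optimal global convergence for actor-critic with general policy and neural critic parametrization.
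- Gaur, Bedi, Wang, Aggarwal (2024). Closing the gap: Achieving global convergence (last iterate) of actor-critic under Markovian sampling with neural network parametrization.
- Gelada, Kumar, Buckman, Nachum, Bellemare (2019). DeepMDP: Learning continuous latent space models for representation learning.
- Golowich, Moitra (2024). Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. arXiv:2406.11640.
- Golowich, Moitra, Rohatgi (2024). Exploring and learning in sparse linear MDPs without computationally intractable oracles.
- Haarnoja, Zhou, Abbeel, Levine (2018). Soft actor-critic.
- Hristache, Juditsky, Polzehl, Spokoiny (2001). Structure adaptive approach for dimension reduction.
- Huang, Kang, Shu, Ying (2026). Neural actor-critic learning with minimax critics and reflected Langevin sampling. arXiv:2611.03352.
- Kong, Somani, Song, Kakade, Oh (2020). Meta-learning for mixed linear regression.
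- Munos, Szepesvári (2008). Finite-time bounds for fitted value iteration.
- Naskar, Ganesh, Saxena, Mondal, Aggarwal (2026). Beyond uniform Fisher non-degeneracy. arXiv:2612.38297.
- Slivkins (2014). Contextual bandits with similarity information.
- Song, Wu, Foster, Krishnamurthy (2024). Rich-observation reinforcement learning with continuous latent dynamics.
- Wang, Cai, Yang, Wang (2019). Neural policy gradient methods. arXiv:1909.01150.
- Xu, Ji, Chen, Wang, Zhao (2023). Sample complexity of neural policy mirror descent for policy optimization on low-dimensional manifolds. arXiv:2309.13915.
- Yamamoto, Oko, Yang, Suzuki (2024). Mean field Langevin actor-critic.
- Yarotsky (2018). Optimal approximation of continuous functions by very deep ReLU networks.
- Zhang, Chen, Yang, Jordan, Wang (2021). Wasserstein flow meets replicator dynamics. arXiv:2112.13530.

# Appendix

**Conventions.** Constants $C,c$ and those in $O(\cdot)$ depend only on $(k,p,L,\kappa)$. In particular, they do not depend on $\Delta$ or $n$. We may assume that $n$ is large and that each $\tilde{\mathcal O}(\varepsilon_n)$ term is below any required constant, since otherwise Lemma 1 and Theorem 1 are trivial.

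Write $z_t=U^\top s_t$ and $\bar\xi_t=U^\top\xi_t$, and for vectors $u,v$ write $\bar u=U^\top u$ and $\bar v=U^\top v$. Derivatives are in the state unless specified.

## A Supplementary Lemmas

**Lemma 2 (independent blocks).** At a cost of $\tilde{\mathcal O}(n^{-2})$ in failure probability, we may assume that each block starts from a fresh draw of $\zeta^\pi$, where $\pi$ is the current actor.

*Proof.* Assumption 2 gives $\mathbb E\|s_t\|\le C\sqrt d$. Couple each block's initial state maximally with $\zeta^\pi$, conditionally on the past. By Assumption 3, each coupling fails with probability at most $Cd^{3/2}n^{-5}$. There are $\tilde{\mathcal O}(n)$ blocks and $d\le n$. ∎

Assumption 2 passes to these ideal blocks by convergence in total variation. So for a fixed matrix $A$ with at most $k$ columns, any vector $x$ in Assumption 2, and any fixed $q$,

$$\|A^\top x\|_q\le C\|A\|,\qquad \Big\|\max_a\|A^\top b(s_t,a)\|\Big\|_q\le C\|A\|. \tag{2}$$

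The second bound also uses that $b$ is Lipschitz in $a$.

**Lemma 3 (coverage).** Let $\mu=\mathcal N(0,\sigma^2I_k)$ and let $\phi\ge0$ be bounded. Let $z$ be the hidden state at any time under any policy, or under any $\zeta^\pi$. Then

$$\mathbb E\phi(z)\le C\|\phi\|_{L^{3/2}(\mu)},\qquad \|\phi\|_{L^{3/2}(\mu)}\le C\|\phi(z)\|_2 .$$

*Proof.* Put $\rho=1-\Delta$, $f_i=f(z_i,a_i)$, $m=\lceil1/\Delta\rceil$ and $t_0=(t-m)_+$. The vector $e=\sum_{i<t_0}\rho^{t_0-1-i}\Delta f_i$ has norm at most $L$. Define predictable shifts by $u_i=0$ for $i<t_0$ and

$$u_i=\sqrt\Delta f_i+\frac{\rho^{i+1-t_0}}{m\sqrt\Delta}\,e\qquad\text{for }t_0\le i<t.$$

Then $\sum_i\|u_i\|^2\le8L^2$ and

$$z_t=\rho^tz_0+\sqrt\Delta\sum_{i<t}\rho^{t-1-i}(\bar\xi_i+u_i).$$

Change measure by $\Lambda=\exp\big(-\sum_i\langle u_i,\bar\xi_i\rangle-\frac12\sum_i\|u_i\|^2\big)$. The vectors $\bar\xi_i+u_i$ become independent standard Gaussians, independent of $z_0$, so $z_t\sim\mu$.

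The exponential martingale identity gives $\mathbb E\Lambda^q\le\exp(4L^2|q^2-q|)$ for real $q$. By Hölder's inequality,

$$\mathbb E\phi(z_t)\le(\mathbb E\Lambda^{-2})^{1/3}\|\phi\|_{L^{3/2}(\mu)},\qquad \mathbb E_\mu\phi^{3/2}\le(\mathbb E\Lambda^4)^{1/4}\|\phi(z_t)\|_2^{3/2}.$$

Letting $t\to\infty$ gives the stationary case. ∎

**Lemma 4 (transfer).** Let $W$ have $k$ orthonormal columns. There is an orthogonal matrix $O$ with $\|W-UO\|\le2\eta(W)$. Moreover, for bounded $\phi\ge0$, any policy $\pi'$, any time $t$ and any stationary $\pi$,

$$\mathbb E^{\pi'}\phi(W^\top s_t)\le C\|\phi(W^\top s)\|_{L^2(\zeta^\pi)}+C\|\phi\|_\infty\,\eta(W)/\sqrt\Delta .$$

*Proof.* Write $\eta=\eta(W)$. The singular values of $U^\top W$ lie in $[\sqrt{1-\eta^2},1]$, so its polar factor $O$ has the stated property.

Given the preceding state and action, $W^\top s_t$ and $O^\top z_t$ are Gaussian with covariance $\Delta I$. By (2), their means differ by $O(\eta)$ in $L^2$. By convexity, the KL divergence between their laws is at most $C\eta^2/\Delta$. The same holds in stationarity, and at $t=0$ the laws agree.

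The total variation and Hellinger distances are therefore at most $C\eta/\sqrt\Delta$. Exchanging the two variables changes the mean and the $L^2$ norm of $\phi$ by at most $C\|\phi\|_\infty\eta/\sqrt\Delta$. Now apply the two inequalities of Lemma 3 to $\phi(O^\top\cdot)$. ∎

**Lemma 5 (output layer).** Let $W$ have $k$ orthonormal columns. Let a scalar label satisfy $\|y\|_4\le B$ and $\Pr(|y|>B)\le n^{-8}$, where $B=\tilde{\mathcal O}(1)$. Suppose

$$\mathbb E[y\mid s_0=s,a]=F(W^\top s,a)+e(s,a),$$

where $F(\cdot,a)$ and its first two derivatives are bounded by $\tilde{\mathcal O}(1)$ times a fixed polynomial. With probability $1-O(n^{-3})$, the fit $\hat F=\mathrm{Fit}(W,y)$ satisfies $|\hat F|\le B$ and, under the block law,

$$\|\hat F-F\|_2\le\|e\|_2+\tilde{\mathcal O}(h^2),\qquad \big\|\max_a|\hat F-F|\big\|_2\le\big\|\max_a|e|\big\|_2+\tilde{\mathcal O}(h^2).$$

*Proof.* Truncate $y$ at $B$. With probability $1-n^{-7}$ no observed label changes. The maximum over actions of the change in conditional mean has $L^2$ norm at most $|\mathcal A_h|^{1/2}Bn^{-2}$, which is negligible.

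Put $x=W^\top s_0$ and $p_\omega=\mathbb E\psi_\omega(x)$. For a function $\phi$ of the state, define

$$(\mathcal S\phi)(\cdot)=\sum_\omega\psi_\omega(\cdot)\,\frac{\mathbb E[\psi_\omega(x)\phi(s_0)]}{p_\omega}.$$

For $\upsilon$ uniform on $[0,1]$, direct calculation gives $\psi_\omega(x)=\Pr(h\lfloor x/h+\upsilon\mathbf 1\rfloor=\omega)$. So the spikes sum to at most one. On $\|x\|_\infty\le\log n-1$ they sum to one and reproduce affine functions. By Jensen's inequality, $\mathcal S$ is a positive contraction of $L^2$. This bounds the contribution of $e$ in both claims.

*Bias.* By stationarity, $x=x'+\sqrt\Delta\,\xi$ with $\xi$ standard Gaussian and independent of $x'$. Its density $\wp$ satisfies, at any point $x_0$,

$$\|\nabla\log \wp(x_0)\|\le\Delta^{-1}\mathbb E\big[\|x'-x_0\|\ \big|\ x=x_0\big]\le\Delta^{-1}\mathbb E\|x'-x_0\|.$$

The second inequality holds because conditioning reweights by a decreasing function of $\|x'-x_0\|$. Hence $\wp=\wp(\omega)(1+\tilde{\mathcal O}(h))$ on the support of $\psi_\omega$.

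Since $\psi$ is even, Taylor expansion gives $\mathbb E[\psi_\omega F]/p_\omega=F(\omega)+\tilde{\mathcal O}(h^2)$. Affine reproduction then gives $\mathcal SF=F+\tilde{\mathcal O}(h^2)$ on $\|x\|_\infty\le\log n-1$, uniformly in $a$. The complement has probability at most $Ce^{-c\log^2n}$ and contributes negligibly.

*Variance.* With probability $1-O(n^{-3})$, every fitted weight has squared distance at most $CB^2|\mathcal A_h|\log n/(np_\omega)$ from its population value. When $np_\omega\ge C|\mathcal A_h|\log n$, this follows from Bernstein's inequality for the numerator and denominator and a union bound. Otherwise it follows from the trivial bound $4B^2$.

By Jensen's inequality, the resulting squared $L^2$ error, including the maximum over actions, is at most $CB^2|\Omega||\mathcal A_h|\log n/n=\tilde{\mathcal O}(h^4)$. ∎

## B Supporting Lemmas

In Lemmas 6 and 7, $W$ has fewer than $k$ orthonormal columns and $\eta=\eta(W)$. Put

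$$\bar H(z,a)=\big(\bar r(z,a),\,W^\top U\bar b(z,a)\big),\qquad G=\mathbb E\big[\nabla\bar H(z_0,a)^\top\nabla\bar H(z_0,a)\big].$$

**Lemma 6 (block identity).** Let $v\perp W$ with $\|v\|\le1$. Put $y_v=\Psi\langle v,X'\rangle$ and $\delta=\eta+\sqrt\Delta\,\|(I-\Pi)v\|$.

1. For $u\perp W$ with $\|u\|\le1$,
$$\big|\Delta^{-1/2}\,\mathbb E[\langle u,\xi_0\rangle y_v]-\bar u^\top G\bar v\big|\le C\big(\delta+\sqrt\Delta\,\|\bar u\|\big).$$
2. There is a function $\bar\Gamma_v(z,a)$ with
$$\big\|\mathbb E[y_v\mid s_0,a]-\bar\Gamma_v(z_0,a)\big\|_2\le C\delta,\qquad |\bar\Gamma_v|+\|\nabla\bar\Gamma_v\|\le C\sqrt\Delta\,(1+\|z\|)^3.$$
Its Hessian is bounded by $\tilde{\mathcal O}(1)$ times a fixed polynomial in $\|z\|$.

**Lemma 7 (one neuron).** Put $\eta^-=1$ if $j=1$, and $\eta^-=\eta(W^-)$ otherwise. There is a constant $c_*\le1/2$ such that the following holds when $\eta,\sqrt\Delta\le c_*$ and either $j=1$ or $\eta^-\le c_*$. With probability $1-O(n^{-3})$, the new neuron satisfies

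$$\|(I-\Pi)w\|\le C\big(\eta+\sqrt\Delta\,\eta^-\big)+\tilde{\mathcal O}(\varepsilon_n).$$

For a function of the state, define $\|\phi\|_*=\sup_{\pi,t}\mathbb E^\pi|\phi(s_t)|$, where $\pi$ may be history dependent.

**Lemma 8 (critic).** Let

$$B_j(s)=\max_{a\in\mathcal A_h}\big|Q_j(s,a)-r(s,a)-\gamma\,\mathbb E[V_{j-1}(s')\mid s,a]\big|.$$

For $j\ge2$, with probability $1-O(n^{-3})$,

$$\|B_j\|_*\le\tilde{\mathcal O}\big(\eta(W_{j-1})+\eta(W_j)+h^2\big).$$

## C Proof of Theorem 1

All $Q_j$ take values in $[0,1/(1-\gamma)]$, because Fit averages its labels.

By Assumption 1, value iteration preserves dependence on $z$ alone. So $V^*=\bar V^*(z)$ and

$$Q^*(s,a)=\bar r(z,a)+\gamma\big(\bar V^**\mathcal N(0,\Delta I)\big)\big(z+\Delta\bar b(z,a)\big).$$

The second derivatives of $Q^*$ in $a$ are therefore $\tilde{\mathcal O}(1)$. Round a maximizing action to $\mathcal A_h$. Its boundary coordinates do not move, and the partial derivatives in its other coordinates vanish. Rounding thus loses $\tilde{\mathcal O}(h^2)$. The softmax loses at most a further $h^2\log|\mathcal A_h|$.

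With $D_j=\max_{a\in\mathcal A_h}|Q_j-Q^*|$, we obtain

$$|V_j-V^*|\le D_j+\tilde{\mathcal O}(h^2). \tag{3}$$

Consequently,

$$D_j(s)\le B_j(s)+\gamma\max_{a\in\mathcal A_h}\mathbb E[D_{j-1}(s')\mid s,a]+\tilde{\mathcal O}(h^2).$$

Following any policy to time $t$ and then taking the maximizing action defines another policy. Hence

$$\|D_j\|_*\le\|B_j\|_*+\gamma\|D_{j-1}\|_*+\tilde{\mathcal O}(h^2).$$

Start from $\|D_1\|_*\le1/(1-\gamma)$ and apply Lemmas 1 and 8. With probability $1-\tilde{\mathcal O}(n^{-2})\ge1-1/n$,

$$\|D_K\|_*\le\tilde{\mathcal O}\big(K\max(\gamma,1/2)^K+\varepsilon_n\big)=\tilde{\mathcal O}(\varepsilon_n).$$

The performance difference identity and (3) now give

$$J^*-J(\pi_K)=\sum_t\gamma^t\,\mathbb E^{\pi_K}\big[V^*(s_t)-Q^*(s_t,a_t)\big]\le\frac{2\|D_K\|_*+\tilde{\mathcal O}(h^2)}{1-\gamma}=\tilde{\mathcal O}(\varepsilon_n).$$

The trajectory has length at most $K(2k+1)n(\ell+4)=\tilde{\mathcal O}(t_{mix}n)$. A product with $\hat M$ or $\hat M^\top$ costs $O(nd)$ operations without forming the matrix. At most $k+1$ spikes are nonzero at any point, so evaluating the actor or the critic costs $O(d+|\mathcal A_h|)$. This gives the running time. ∎

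## D Proof of Supporting Lemmas

### D.1 Proof of Lemma 6

The action is constant within a block, and we suppress it. Write

$$H(s)=(r(s),W^\top b(s))=\bar H(z)+\tilde H(s),\qquad \tilde H=\big(0,\,W^\top(I-\Pi)b\big).$$

The four rewards are independent given the states, and no reward appears in both factors of $\Psi$. We may therefore replace them by their means, so that $Y_t=H(s_t)+(0,W^\top\xi_t/\sqrt\Delta)$.

**Step 1: the second half of the block.** We have $\langle v,X'\rangle=\langle v,b(s_2)\rangle+\langle v,\xi_2\rangle/\sqrt\Delta$ and $W^\top v=0$. Stein's identity gives

$$g(s_2):=\mathbb E[\langle v,X'\rangle(Y_3-Y_2)\mid s_2]=\mathbb E\big[\nabla H(s_3)v+\langle v,b(s_2)\rangle(H(s_3)-H(s_2))\ \big|\ s_2\big].$$

Define its hidden part by

$$\bar g(z_2)=\mathbb E\big[\nabla\bar H(z_3)\bar v+\langle\bar v,\bar b(z_2)\rangle(\bar H(z_3)-\bar H(z_2))\ \big|\ z_2\big].$$

The difference $\tilde g=g-\bar g$ is the conditional mean of

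$$\nabla\tilde H(s_3)v+\langle v,b(s_2)\rangle\big(\tilde H(s_3)-\tilde H(s_2)\big)+\langle(I-\Pi)v,b(s_2)\rangle\big(\bar H(z_3)-\bar H(z_2)\big).$$

The function $\tilde H$ is $L\eta$-Lipschitz. By (2) and Hölder's inequality, $\|\tilde g\|_4\le C\delta$ and $\|\bar g\|_4\le C$.

**Step 2: the first half of the block.** Given $s_0$, the density of $(s_1,s_2)$ is proportional to $\exp(-\frac12\|\xi_0\|^2-\frac12\|\xi_1\|^2)$, where $\xi_t=(s_{t+1}-s_t-\Delta b(s_t))/\sqrt\Delta$. Let $w$ be a column of $W$. The derivative of the log density in $s_1$ along $w$ is, almost everywhere,

$$\Delta^{-1/2}\big(\langle w,\xi_1-\xi_0\rangle+\Delta\langle\nabla b(s_1)w,\xi_1\rangle\big).$$

Moving $s_1$ along $w$ changes neither $P_W\xi_0$ nor $s_2$. On each such line the density is locally Lipschitz with Gaussian decay, so its derivative integrates to zero. Therefore

$$\mathbb E\big[W^\top(\xi_1-\xi_0)+\Delta\,W^\top\nabla b(s_1)^\top\xi_1\ \big|\ s_0,a,P_W\xi_0,s_2\big]=0 .$$

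Let $\chi$ be any square-integrable function of $(s_0,a,P_W\xi_0)$. The Markov property and the last identity give

$$\mathbb E[\chi y_v]=\mathbb E[\chi\langle Y_1-Y_0,g(s_2)\rangle]=\sqrt\Delta\,\mathbb E[\chi\langle Z,g(s_2)\rangle],$$

where

$$Z=\frac{H(s_1)-H(s_0)}{\sqrt\Delta}-\big(0,\,W^\top\nabla b(s_1)^\top\xi_1\big),\qquad \|Z\|_4\le C .$$

**Step 3: separating the hidden part.** Assumption 1 gives $U^\top\nabla b=\nabla\bar b\,U^\top$. So $Z=\bar Z+\tilde Z+Z^\circ$, with

$$\bar Z=\frac{\bar H(z_1)-\bar H(z_0)}{\sqrt\Delta}-\big(0,\,W^\top U\nabla\bar b(z_1)^\top\bar\xi_1\big),$$

$$\tilde Z=\frac{\tilde H(s_1)-\tilde H(s_0)}{\sqrt\Delta},\qquad Z^\circ=-\big(0,\,W^\top\nabla b(s_1)^\top(I-\Pi)\xi_1\big).$$

By (2), $\|\tilde Z\|_4\le C\eta$. The vector $(I-\Pi)\xi_1$ is centered and independent of $(s_0,a,\xi_0,z_2)$, so $\mathbb E[\chi\langle Z^\circ,\bar g(z_2)\rangle]=0$. Thus

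$$\mathbb E[\chi y_v]=\sqrt\Delta\,\mathbb E\big[\chi\big(\langle\bar Z,\bar g(z_2)\rangle+\mathcal E\big)\big],\qquad \mathcal E=\langle\tilde Z,\bar g\rangle+\langle Z,\tilde g\rangle,\quad\|\mathcal E\|_2\le C\delta. \tag{4}$$

**Step 4: the first claim.** Take $\chi=\langle u,\xi_0\rangle$ in (4). Since $(I-\Pi)\xi_0$ is centered and independent of the hidden variables, only $\langle\bar u,\bar\xi_0\rangle$ contributes to the main term.

Taylor expansion gives, in every fixed $L^q$,

$$\bar g(z_2)=\nabla\bar H(z_0)\bar v+O(\sqrt\Delta),\qquad \frac{\bar H(z_1)-\bar H(z_0)}{\sqrt\Delta}=\nabla\bar H(z_0)\bar\xi_0+O(\sqrt\Delta).$$

After these replacements, the term containing $\bar\xi_1$ has mean zero. What remains is $\bar u^\top G\bar v+O(\sqrt\Delta\,\|\bar u\|)$.

**Step 5: the second claim.** Put $\bar\Gamma_v(z,a)=\sqrt\Delta\,\mathbb E[\langle\bar Z,\bar g(z_2)\rangle\mid z_0=z,a]$. Taking $\chi=\chi(s_0,a)$ in (4) gives the $L^2$ bound.

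For $z'=z+\Delta\bar b(z)+\sqrt\Delta\,\xi$, the quotient $(\bar H(z')-\bar H(z))/\sqrt\Delta$ has $z$-derivative

$$\frac{\nabla\bar H(z')-\nabla\bar H(z)}{\sqrt\Delta}+\sqrt\Delta\,\nabla\bar H(z')\nabla\bar b(z).$$

Both the quotient and this derivative have norm at most $C(1+\|z\|+\|\xi\|)$. It follows that $\bar g$ and its derivative are at most $C(1+\|z\|)^2$. Likewise, $\bar Z$ and its derivative in $z_0$ are at most $C(1+\|z_0\|+\|\bar\xi_0\|+\|\bar\xi_1\|)$. Differentiating under the expectation gives the bounds on $\bar\Gamma_v$ and its gradient.

Finally, conditioning on $z_1$ writes

$$\bar\Gamma_v(z)=\mathbb E[\phi_1(z_1)\mid z_0=z]-\big\langle\bar H(z),\,\mathbb E[\phi_2(z_1)\mid z_0=z]\big\rangle,$$

where $\phi_1,\phi_2$ have polynomial growth. Each expectation is a Gaussian convolution evaluated at $z+\Delta\bar b(z)$. Since $\bar H$ and $\bar b$ have bounded first and second derivatives, the Hessian bound follows. ∎

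### D.2 Proof of Lemma 7

Put $\vartheta=\eta+\sqrt\Delta\,\eta^-$. For $\|\beta\|\le1$, we have $\beta^\top y=y_v$ with $v=P_WW^-\beta$. Since $\|(I-\Pi)v\|\le\eta^-+\eta$, Lemma 6 applies with $\delta\le2\vartheta$.

**Step 1: the baseline.** We claim that

$$\big\|\beta^\top\big(\mathbb E[y\mid s_0,a]-\hat\Gamma(s_0,a)\big)\big\|_2\le C\vartheta+\tilde{\mathcal O}(h^2). \tag{5}$$

For $j=1$ this follows directly from Lemma 6(2), since $\hat\Gamma=0$ and $\eta^-=1$.

For $j>1$, take $O$ from Lemma 4 for $W^-$. By (2), $\|z_0-O(W^-)^\top s_0\|_4\le C\eta^-$. By the gradient bound in Lemma 6(2), replacing $z_0$ with $O(W^-)^\top s_0$ changes $\bar\Gamma_v$ by at most $C\sqrt\Delta\,\eta^-$ in $L^2$.

Each of the $k$ coordinates of $y$ is a sum of $O(1)$ products of three sub-Gaussian variables. So it satisfies the hypotheses of Lemma 5, with $F(x,a)=\bar\Gamma_v(Ox,a)$ for the corresponding $v$ and with $\|e\|_2\le C\vartheta$. This proves (5), and shows that $\|\hat\Gamma\|=\tilde{\mathcal O}(1)$ pointwise.

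**Step 2: concentration.** Condition on $\hat\Gamma$ and let $M=\mathbb E\hat M$. The vectors $X,X'$ are $\tilde{\mathcal O}(1)$-sub-Gaussian in every direction, and $\Psi$ is subexponential.

Truncate $\Psi$ at a level $\tilde{\mathcal O}(1)$ that it exceeds with probability at most $n^{-8}$. By Cauchy–Schwarz, this changes $M$ by $\tilde{\mathcal O}(n^{-4})$ in operator norm. Every fixed unit bilinear form of a truncated summand is $\tilde{\mathcal O}(1)$-subexponential. Bernstein's inequality and a union bound over two $1/4$-nets, each of size at most $9^d$, give

$$\|\hat M-M\|\le\tilde{\mathcal O}(\sqrt{d/n})$$

with probability $1-O(n^{-3})$.

For a unit vector $u_0$,$$u_0^\top X=\langle P_Wu_0,b(s_0,a)\rangle+\langle P_Wu_0,\xi_0\rangle/\sqrt\Delta .$$

Bound the contribution of the first term by (2), (5) and Cauchy–Schwarz. The second term is uncorrelated with $\hat\Gamma(s_0,a)$, and Lemma 6(1) applies to it. Hence, simultaneously for all unit $u_0$ and all $\|\beta\|\le1$,

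$$\big|u_0^\top\hat M\beta-\bar u^\top G\bar v\big|\le C\big(\vartheta+\sqrt\Delta\,\|\bar u\|\big)+\tilde{\mathcal O}(\varepsilon_n), \tag{6}$$

where $\bar u=U^\top P_Wu_0$ and $\bar v=U^\top P_WW^-\beta$.

**Step 3: the distractor rows are small.** If $u_0\perp U$, then $\|\bar u\|=\|U^\top WW^\top u_0\|\le\eta$. Since $\|G\|\le C$, (6) gives

$$\|(I-\Pi)\hat M\|\le C\vartheta+\tilde{\mathcal O}(\varepsilon_n). \tag{7}$$

**Step 4: the matrix is not small.** The column space $E$ of $U^\top W$ is a proper subspace of $\mathbb R^k$. Let $\bar u\perp E$ attain the maximum in Definition 1, and put

$$\phi(z)=\mathbb E_{a\sim\mathrm{Unif}(\mathcal A_h)}\big[(\partial_{\bar u}\bar r)^2+\|\Pi_E\,\partial_{\bar u}\bar b\|^2\big].$$

The integrand is bounded and Lipschitz in $a$. The density of $\mathcal N(0,I_k/2)$ with respect to $\mu$ is at most $2^{k/2}$. So $\mathbb E_\mu\phi\ge2^{-k/2}\kappa-Ch$. Lemma 3 and the boundedness of $\phi$ then give $\mathbb E\phi(z_0)\ge c$.

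The singular values of $U^\top W$ are at least $\sqrt{1-\eta^2}$. Hence $\bar u^\top G\bar u\ge\frac34\mathbb E\phi(z_0)\ge c_0$ for a constant $c_0>0$.

Apply (6) with $u_0=U\bar u$ and $\beta=(W^-)^\top u_0$. Since $\bar u\perp E$, we have $P_Wu_0=u_0$. For $j=1$ we get $\bar v=\bar u$. For $j>1$, the matrices $W^-$ and $U$ both have $k$ orthonormal columns, so

$$\|\bar v-\bar u\|\le\|(I-W^-(W^-)^\top)U\|=\eta^-\le c_* .$$

For sufficiently small $c_*$, it follows that

$$\|\hat M\|\ge c_0/2. \tag{8}$$

**Step 5: power iteration.** With probability at least $1-n^{-3}$, the initial $\beta$ has overlap at least $n^{-4}$ with a top right singular vector. After $\lceil16\log n\rceil$ rounds, components with singular value below $\frac34\|\hat M\|$ have shrunk by a relative factor $(9/16)^{16\log n}\le n^{-9}$.

So $w=\hat M\beta/\|\hat M\beta\|$ for a unit vector $\beta$ with $\|\hat M\beta\|\ge\|\hat M\|/2$. The lemma follows from (7) and (8). Also, $w$ lies in the range of $P_W$, so the columns remain orthonormal. ∎

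### D.3 Proof of Lemma 1

Let $C$ and $c_*$ be as in Lemma 7, and choose $\Delta_0$ so that $(1+C)^k\sqrt{\Delta_0}\le c_*/2$.

Within an iteration, let $\eta_i$ be the error after $i$ neurons, so that $\eta_0=0$. Appending $w$ increases the error by at most $\|(I-\Pi)w\|$. Thus

$$\eta_{i+1}\le(1+C)\eta_i+C\sqrt\Delta\,\eta^-+\tilde{\mathcal O}(\varepsilon_n).$$

By induction on $i\le k$,

$$\eta_i\le(1+C)^k\sqrt\Delta\,\eta^-+\tilde{\mathcal O}(\varepsilon_n)\le\tfrac12c_*\eta^-+\tilde{\mathcal O}(\varepsilon_n)\le c_* .$$

So the hypotheses of Lemma 7 persist within this iteration and into the next. We obtain $\eta(W_j)\le\eta^-/2+\tilde{\mathcal O}(\varepsilon_n)$. Iterating from $\eta^-=1$, taking a union bound over the $kK$ neurons and applying Lemma 2 proves the claim. ∎

### D.4 Proof of Lemma 8

Write $V_{j-1}(s)=v(W_{j-1}^\top s)$, where $0\le v\le1/(1-\gamma)$. The function $v_\Delta=v*\mathcal N(0,\Delta I_k)$ has first and second derivatives of size $\tilde{\mathcal O}(1)$. The conditional mean of the critic's label is

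$$\bar r(z,a)+\gamma\,v_\Delta\big(W_{j-1}^\top(s+\Delta b(s,a))\big).$$

Take $O_{j-1}$ and $O_j$ from Lemma 4, and define

$$\bar F(z,a)=\bar r(z,a)+\gamma\,v_\Delta\big(O_{j-1}^\top(z+\Delta\bar b(z,a))\big),\qquad F(x,a)=\bar F(O_jx,a).$$

The function $F$ and its first two derivatives are $\tilde{\mathcal O}(1)$. The conditional mean equals $F(W_j^\top s,a)+e(s,a)$, where

$$|e(s,a)|\le\tilde{\mathcal O}(1)\Big(\|(W_{j-1}-UO_{j-1})^\top(s+\Delta b(s,a))\|+\|(W_j-UO_j)^\top s\|\Big).$$

By (2), $\|\max_a|e|\|_2\le\tilde{\mathcal O}(\eta(W_{j-1})+\eta(W_j))$. This holds under every policy at every time, and in stationarity.

Lemma 5 bounds the stationary $L^2$ norm of $\phi=\max_a|\hat F-F|$. This is a bounded function of $W_j^\top s$, so Lemma 4 converts that bound into one on $\|\phi\|_*$. Finally, $B_j\le\phi+\max_a|e|$. ∎

## E Proofs of the Lower Bounds

Throughout, $b(s,a)=-s$ and rewards are Bernoulli. The states form a stationary Gaussian chain whose law depends neither on the actions nor on $U$. Assumptions 2 and 3 hold, and

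$$J^*-J(\pi)=\frac1{1-\gamma}\,\mathbb E_{s\sim\nu}\Big[\max_ar(s,a)-\mathbb E_{a\sim\pi(s)}r(s,a)\Big].$$

### E.1 Proof of Theorem 2

**Dependence on $d$.** Take $U$ uniformly random and

$$\bar r(z,a)=\frac12+\frac{2a_1-1}{8k}\sum_{i=1}^k\sin z_i .$$

The margin is bounded below because the variables $\cos z_i$ are independent with positive variance. The optimal mean reward exceeds $1/2$ by a constant.

A policy $\pi$ has mean reward $\frac12+\frac1{8k}\sum_i\Phi_\pi(u_i)$, where the $u_i$ are the columns of $U$ and $\Phi_\pi(u)=\mathbb E[(2a_1-1)\sin\langle u,s\rangle]$. This function is odd and $1$-Lipschitz. By concentration on the sphere, $\Phi_\pi(u_i)$ is centered and sub-Gaussian with variance proxy $O(1/d)$.

Condition on the state sequence and on the learner's random seed, both of which are independent of $U$. The output then depends only on $N$ reward bits, so it lies in a fixed set of at most $2^N$ policies. Its expected gain over $1/2$ is therefore $O(\sqrt{N/d})$. This proves the claim for $N\le cd$.

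**Dependence on accuracy.** We use the standard bump construction for contextual bandits (cf. Slivkins, 2014). Fix $U$ and an integer $m\ge2$. Let $\beta_k,\beta_p$ be smooth nonnegative functions with maximum one, supported in $(0,1)^k$ and $(0,1)^p$.

For each $i\in\{0,\dots,m-1\}^k$, draw $j_i$ independently and uniformly from $\{0,\dots,m-1\}^p$. Set

$$\bar r(z,a)=\frac12+\frac1{8k}\sum_{l=1}^k\sin z_l+\frac{c}{m^2}\sum_i\beta_k(mz-i)\,\beta_p(ma-j_i).$$

For small $c$, the smoothness and margin bounds hold uniformly in $m$.

Let $w_{ij}$ be the probability that the output policy plays in action cube $j$, when the state is drawn from $\nu$ reweighted by $\beta_k(mz-i)$. Then $\sum_jw_{ij}\le1$ and

$$J^*-J(\hat\pi)\ge c'\,m^{-2-k}\sum_i(1-w_{i,j_i}).$$

Fix $i$ and all the other bumps. Let $\mathbb P_j$ be the law of the interaction when $j_i=j$, and $\mathbb P_\varnothing$ its law with bump $i$ removed. The expected number of visits to state cube $i$ is at most $Nm^{-k}$. The chain rule for KL divergence therefore gives

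$$\sum_j\mathrm{KL}(\mathbb P_\varnothing\,\|\,\mathbb P_j)\le CNm^{-k-4}.$$

By Pinsker's and Jensen's inequalities,

$$m^{-p}\sum_j\mathbb E_jw_{ij}\le m^{-p}+C\sqrt{Nm^{-k-p-4}} .$$

This is at most $3/4$ for $m=\lceil C'N^{1/(k+p+4)}\rceil$ with $C'$ large. The expected gap is then at least $c'm^{-2}/4$. ∎

### E.2 Proof of Theorem 3

We use the moment-matching method of Diakonikolas et al. (2017). Take a nonzero smooth compactly supported function, differentiate it $q$ times, and divide by the standard Gaussian density. Rescale the result to obtain $g$ with $|g|\le1$. Integration by parts shows that $g$ is orthogonal, under the standard Gaussian, to all polynomials of degree below $q$.

Define $\mathcal M_u$ by

$$g_u(s)=g(\langle u,s\rangle/\sigma),\qquad r(s,a)=\tfrac12+(a-\tfrac12)\,g_u(s).$$

Since $\sigma^2\in[1/2,1]$, the constants $L$ and $\kappa$ can be chosen to depend only on $q$. Put $c_q=\|g\|_2^2/12$, with norms of $g$ taken under the standard Gaussian.

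The Hermite expansion gives $|\langle g_u,g_{u'}\rangle_\nu|\le|\langle u,u'\rangle|^q$. Also $\mathbb E_{u'}\langle u,u'\rangle^q\le(q-1)!!/d^{q/2}\le\lambda$. By Schur's test, the Gram operator of the family $(g_u)$ has norm at most $\lambda$. Thus, for every scalar or Hilbert-valued function $F$,

$$\mathbb E_u\big\|\mathbb E_\nu[g_uF]\big\|^2\le\lambda\,\mathbb E_\nu\|F\|^2. \tag{9}$$

**Part 1.** The test function $t(s,a)=(a-\frac12)g_u(s)$ has norm at most one. Since $Q^\pi-r$ does not depend on $a$, we have $\langle Q^\pi,t\rangle=c_q$ for every $\pi$. With $F(s)=\mathbb E_a[(a-\frac12)\varphi(s,a)]$,

$$\|Q^\pi-\langle\theta,\varphi\rangle\|_2\ge c_q-\varrho\,\|\mathbb E_\nu[g_uF]\|.$$

Average over $u$ and apply (9).

**Part 2.** Fix the learner's random seed, and run it with exact answers from the null model $r\equiv1/2$. The resulting queries and output $\pi_\varnothing$ do not depend on $u$.

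The mean of each query in $\mathcal M_u$ differs from its null mean by $\mathbb E_\nu[g_uF]$, where

$$F(s)=\mathbb E\big[(a-\tfrac12)\big(\chi(s,a,1,s')-\chi(s,a,0,s')\big)\ \big|\ s\big]\in[-1,1].$$

By (9) and Markov's inequality, all the null answers are valid except on a set of $u$ of probability at most $m\lambda/\tau^2$. Outside that set, give these answers, so that the learner outputs $\pi_\varnothing$.

By (9) again, the mean reward of $\pi_\varnothing$, averaged over $u$, is at most $\frac12+\sqrt\lambda$. The optimal mean reward is $\frac12+\frac12\|g\|_1\ge\frac12+c_q$. The gap in mean reward lies in $[0,1]$, so the exceptional set lowers its expectation by at most $m\lambda/\tau^2$. ∎
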